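# A Short Regret Proof for Sequential Sensor Selection and Access Decision

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lee and Ekici proposed the UCB-LLR algorithm for learning which sensor to use and which detection threshold to apply in a cognitive radio network. Their main theorem bounds its regret over $T$ slots by $O(T^{2/3+\epsilon})$. We give a short, elementary proof of a stronger $O(\log T)$ bound in the setting of their analysis: Gaussian measurements of known variance, a noninformative prior, a unique best sensor, and their genie-aided benchmark. The main observation is that estimating the threshold has exactly the same effect as slightly increasing the noise variance. Their explicit bound follows with all its constants when the best signal strength is nonnegative and their auxiliary parameter is below the busy probability. Both conditions are implicit in their work, and we show that neither can be dropped.

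**Index Terms**—Cognitive radio, sensor selection, threshold test, multi-armed bandits, regret analysis

## I. INTRODUCTION

Secondary users (SUs) that share a band with a primary user (PU) must decide in every slot whether the PU is active. Under shadowing, the network controller does not know how strongly each SU receives the PU. It must therefore learn both the best sensor and the threshold for that sensor, and only busy slots provide useful samples.

Lee and Ekici [1] treat this as a multi-armed bandit problem. They select sensors by an upper confidence bound (UCB) and use either a genie-aided threshold (UCB-FT) or an estimated one (UCB-LLR). They state logarithmic regret for UCB-FT [1, Theorem 2]. Their main result is an explicit $O(T^{2/3+\epsilon})$ bound for UCB-LLR [1, Theorem 3], although their simulations suggest logarithmic growth. Their argument uses a refined estimate of the Gaussian quantile, three confidence events, a martingale with the Azuma–Hoeffding inequality, and a burn-in period of order $T^m$ followed by a confidence interval for the threshold.

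We analyze the same algorithms, with the noninformative prior and the tuning used in the proofs of [1], and need none of these tools. The contributions are as follows.

- We bound the number of sub-optimal selections by one counting inequality, applied twice (Theorem 1).
- We compare UCB-LLR with the best sensor working alone, whose success probability can be computed exactly. This gives $O(\log T)$ regret (Theorem 2).
- We recover the explicit bound of [1] term by term, under a sign condition and a parameter range that are implicit there (Corollary 1). Without either one, that bound can fail (Remark 3).

### A. Related Work

1) *Sensor selection and access decision:* The model and both algorithms are from [1], and we know of no other proof of its main theorem. Exact error probabilities for Gaussian classifiers with estimated means are classical; see John [2]. Separating the regret of the best learner from the cost of using other learners is common in work on combining bandit algorithms, such as [3]. Our contribution is to join these two ideas through a pathwise comparison that removes the adaptive sampling from the threshold analysis.

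2) *Multi-armed bandit:* The selection rule is the upper credible limit rule of Reverdy, Srivastava and Leonard [4]. Following [4], the proof in [1] treats the mean of an adaptively chosen number of samples as Gaussian, which it need not be. The authors of [4] later corrected their analysis. The correction in [5] changes the tail level from $1/(Kt)$ to $1/(Kt^b)$ with $b>4/3$, so it concerns a different index. Kaufmann's analysis of Bayes-UCB [6] also uses a smaller tail level, and it relies on self-normalized deviation inequalities.

Our proof of Theorem 1 combines known devices. Drawing each arm's samples in advance and splitting at a level between two means are standard [7, Sec. 4.6 and Ch. 8]. Geometric waiting times for intermittent feedback appear in [8]. The use of a truncated second moment to sum Gaussian tails appears in Ren and Zhang [9]. They treat a constant exploration level and add a boundary-crossing estimate to obtain sharp constants. That estimate is not needed here.

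Section II gives the model. Sections III and IV analyze UCB-FT and UCB-LLR. Section V derives the bound of [1], and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Network model

There are $N\ge2$ SUs. The channel states $H_t\in\{0,1\}$ are i.i.d., with known busy probability $\mathbb P(H_t=1)=\theta\in(0,1)$. In slot $t$ the controller uses its past observations to select an SU $I_t$. If $I_t=i$, it receives a measurement

$$
y_t\sim\begin{cases}\mathcal N(0,\sigma^2)&\text{if }H_t=0,\\ \mathcal N(\mu_i,\sigma^2)&\text{if }H_t=1,\end{cases}\tag{1}
$$

with noise independent across slots. It then makes a decision $A_t\in\{0,1\}$ and learns $H_t$.

The noise level $\sigma>0$ is known and the means $\mu_i$ are not. The subscript $*$ denotes the SU with the largest mean. We assume $\Delta_i=\mu_*-\mu_i>0$ for $i\ne *$, since otherwise the main bound of [1] is infinite.

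It is convenient to draw the observations in advance. Give each SU $i$ its own independent *list* of i.i.d. pairs $(H,y)$ distributed as above, and let its $k$-th selection read the $k$-th entry. Every selection still returns a fresh pair with the correct law, so the law of the history is unchanged.

Let $\bar y_{i,s}$ be the mean of the first $s\ge1$ busy measurements in list $i$. For $s\ge0$, let *block $s$* consist of the entries preceded by exactly $s$ busy entries, and let $L_{i,s}$ be its length. This length is geometric, and the busy measurements are i.i.d. and independent of the states in the list. Hence

$$
\mathbb E[L_{i,s}]=\frac1\theta,\qquad \bar y_{i,s}\sim\mathcal N\Big(\mu_i,\frac{\sigma^2}{s}\Big)\ \text{ independently of the states in list } i.\tag{2}
$$

Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $x_+=\max(x,0)$.

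### B. Reward and objective

The reward is $X_t=\mathbb 1(A_t=H_t)$. As in [1], put

$$
a=\log\frac{1-\theta}{\theta},\qquad \eta_i=\frac{\mu_i}{2}+a.
$$

On SU $i$, the genie-aided test $A_t=\mathbb 1(y_t\ge\eta_i)$ succeeds with probability

$$
p_i=(1-\theta)\,\Phi\Big(\frac{\eta_i}{\sigma}\Big)+\theta\,\Phi\Big(\frac{\mu_i-\eta_i}{\sigma}\Big).
$$

Both arguments increase with $\mu_i$, so $p_i\le p_*$. The regret, as defined in [1, (9) and (30)], is

$$
\mathrm{Reg}(T)=p_*T-\sum_{t=1}^T\mathbb E[X_t].
$$

We write $n_i^T$ for the number of selections of SU $i$ in the first $T$ slots.

## III. SENSOR SELECTION WITH A FIXED THRESHOLD

### A. UCB-FT Algorithm

As in the proofs of [1], the prior is noninformative and $K=\sqrt{2\pi e}>4$. Let

$$
z_t=\Phi^{-1}\Big(1-\frac1{Kt}\Big),
$$

which is positive and increasing in $t$. If SU $i$ has supplied $s$ busy measurements before slot $t$, its index is

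$$
q_i^t=\bar y_{i,s}+\frac{\sigma z_t}{\sqrt s},\qquad\text{with } q_i^t=+\infty\text{ if }s=0.\tag{3}
$$

UCB-FT selects an SU of largest index, breaking ties arbitrarily, and decides $A_t=\mathbb 1(y_t\ge\eta_{I_t})$.

### B. Regret Analysis of UCB-FT Algorithm

*Theorem 1 (Sub-optimal selections):* Under the selection rule (3), for every $i\ne *$ and $T\ge1$,

$$
\mathbb E[n_i^T]\le\frac1\theta+\frac{4\sigma^2}{\theta\Delta_i^2}\,(1+2\log T).
$$

*Proof:* No SU is selected beyond its block $0$ while another has infinite index. Thus $n_i^T\le L_{i,0}$ when $T\le2$, and by (2) we may assume $T\ge3$.

Let $c=\mu_*-\Delta_i/4$. If $I_t=i$, then $q_*^t<c$ or $q_i^t\ge c$. The first case is impossible at $t=1$. We count the selections in the second case by the block they read. Since $z_t\le z_T$,

$$
n_i^T\le\sum_{t=2}^T\sum_{s\ge1}\mathbb 1\Big(\bar y_{*,s}+\frac{\sigma z_t}{\sqrt s}<c\Big)+L_{i,0}+\sum_{s\ge1}L_{i,s}\,\mathbb 1\Big(\bar y_{i,s}+\frac{\sigma z_T}{\sqrt s}\ge c\Big).
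$$

Put $\delta=\Delta_i/\sigma$ and take expectations using (2):

$$
\mathbb E[n_i^T]\le\sum_{t=2}^T\sum_{s\ge1}\mathbb P\Big(Z-z_t\ge\frac{\delta\sqrt s}{4}\Big)+\frac1\theta+\frac1\theta\sum_{s\ge1}\mathbb P\Big(Z+z_T\ge\frac{3\delta\sqrt s}{4}\Big).
$$

For real $w$ and $\gamma>0$, at most $w_+^2/\gamma^2$ integers $s\ge1$ satisfy $w\ge\gamma\sqrt s$. Applying this to both sums over $s$ gives

$$
\mathbb E[n_i^T]\le\frac{16}{\delta^2}\sum_{t=2}^T\mathbb E\big[(Z-z_t)_+^2\big]+\frac1\theta+\frac{16\,(1+z_T^2)}{9\,\theta\delta^2}.\tag{4}
$$

Since $z_t>0$, integration by parts yields

$$
\mathbb E\big[(Z-z_t)_+^2\big]\le\mathbb E\big[Z(Z-z_t)_+\big]=\mathbb P(Z>z_t)\le\frac1{4t}.
$$

Also $1/(KT)=\mathbb P(Z>z_T)\le\frac12e^{-z_T^2/2}$, so $z_T^2\le2\log T+\log(\pi e/2)\le2\log T+\frac32$. Substituting in (4), with $\theta\le1$ and $\sum_{t=2}^T1/t\le\log T$, we get

$$
\mathbb E[n_i^T]\le\frac1\theta+\frac{40+68\log T}{9\,\theta\delta^2}\le\frac1\theta+\frac{4+8\log T}{\theta\delta^2}.
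$$

The last step uses $\log T\ge1$. ∎

*Remark 1 (Regret of UCB-FT):* For $\beta\ge1$ and $\theta'\in(0,\theta)$, put

$$
d_i=\frac{4\beta^2\sigma^2}{\Delta_i^2},\qquad D=\frac{2}{1-e^{-(\theta-\theta')^2/2}}.\tag{5}
$$

The inequality $1-e^{-x}\le x$ gives $D\ge4/\theta^2\ge1/\theta$. Under UCB-FT, each selection of SU $i$ has conditional mean reward $p_i$. Theorem 1 therefore implies

$$
\mathrm{Reg}(T)=\sum_{i\ne*}(p_*-p_i)\,\mathbb E[n_i^T]\le\sum_{i\ne*}(p_*-p_i)\Big[\frac{d_i}{\theta'}(1+2\log T)+D\Big].
$$

This proves [1, Theorem 2], which takes $\beta\ge1.02$ and has an additional term $(1+\log T)/K$ in the bracket.

## IV. SENSOR SELECTION WITH AN ESTIMATED THRESHOLD

### A. UCB-LLR Algorithm

UCB-LLR also selects by (3). If the selected SU $i$ has supplied $s$ busy measurements before slot $t$, the decision is

$$
A_t=\mathbb 1\Big(y_t\ge\frac{\bar y_{i,s}}2+a\Big),\tag{6}
$$

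where $\bar y_{i,0}$ is an arbitrary constant. Decisions do not affect selections, so Theorem 1 still applies.

### B. Regret Analysis of UCB-LLR Algorithm

*Theorem 2 (Regret of UCB-LLR):* Let $\kappa=\min\{\frac14,\theta+\sigma\}$ if $\mu_*\ge0$, and $\kappa=\frac14$ otherwise. For every $T\ge1$, the policy given by (3) and (6) satisfies

$$
\mathrm{Reg}(T)\le\frac N\theta+\frac{\kappa}{8\theta}(1+\log T)+\sum_{i\ne*}\frac{4\sigma^2}{\theta\Delta_i^2}(1+2\log T).\tag{7}
$$

*Proof:* **Reduction to one sensor.** Run the test (6) along the whole list of SU $*$, computing each threshold from the preceding entries. Let $U_k\in\{0,1\}$ indicate a correct decision on entry $k$. The algorithm earns exactly $U_k$ at its $k$-th selection of SU $*$, so

$$
\sum_{t=1}^TX_t\ \ge\ \sum_{k=1}^{n_*^T}U_k\ \ge\ \sum_{k=1}^TU_k-\sum_{i\ne*}n_i^T.
$$

Consequently,

$$
\mathrm{Reg}(T)\le\sum_{k=1}^T\big(p_*-\mathbb E[U_k]\big)+\sum_{i\ne*}\mathbb E[n_i^T].\tag{8}
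$$

The first sum does not involve the selection rule.

**Estimation error as additional noise.** Let $S_k$ be the number of busy entries before entry $k$ in this list, and condition on $S_k=s\ge1$. The test on that entry $(H,y)$ can be written as

$$
y-\frac{\bar y_{*,s}-\mu_*}{2}\ \ge\ \eta_*.
$$

By (2), the subtracted term is $\mathcal N(0,\sigma^2/(4s))$. It depends only on earlier entries, so it is independent of $(H,y)$. The test is thus the genie's test with noise variance $\sigma_s^2=\sigma^2(1+\frac1{4s})$. That is, $p_*=g(\sigma)$ and $\mathbb E[U_k\mid S_k=s]=g(\sigma_s)$, where

$$
g(v)=(1-\theta)\,\Phi\Big(\frac{\eta_*}{v}\Big)+\theta\,\Phi\Big(\frac{\mu_*-\eta_*}{v}\Big).
$$

Let $\psi(x)=x\varphi(x)$. For $\sigma\le v\le\sigma_s$ we have

$$
-v\,g'(v)=(1-\theta)\,\psi\Big(\frac{\eta_*}{v}\Big)+\theta\,\psi\Big(\frac{\mu_*-\eta_*}{v}\Big)\le\kappa.
$$

Indeed, $\psi\le\psi(1)=1/K<\frac14$, which settles the case $\kappa=\frac14$. Otherwise $\mu_*\ge0$ and $\theta<\frac14$, so $\eta_*>\log3>1$. Then $x^2\varphi(x)\le\frac12$ gives $\psi(\eta_*/v)\le v/2\le\sigma$, and the sum is at most $\sigma+\theta=\kappa$.

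Dividing by $v$ and integrating,

$$
p_*-\mathbb E[U_k\mid S_k=s]\le\kappa\log\frac{\sigma_s}{\sigma}\le\frac{\kappa}{8s}.\tag{9}
$$

**Summation.** For $s=0$ the left side of (9) is at most $1$. Moreover $S_k<T$ for $k\le T$, and $\sum_{k\le T}\mathbb P(S_k=s)\le\mathbb E[L_{*,s}]=1/\theta$. Hence

$$
\sum_{k=1}^T\big(p_*-\mathbb E[U_k]\big)\le\frac1\theta\Big(1+\sum_{s=1}^{T-1}\frac{\kappa}{8s}\Big)\le\frac1\theta+\frac{\kappa}{8\theta}(1+\log T).
$$

Inserting this and Theorem 1 in (8) proves (7). ∎

*Remark 2 (Exact likelihood ratio test):* For $\mu_i>0$, the threshold that minimizes the error probability is $\mu_i/2+\sigma^2a/\mu_i$. It equals the threshold $\eta_i$ of [1] only when $\theta=\frac12$ or $\mu_i=\sigma^2$. We kept $\eta_i$ because the algorithm and benchmark of [1] are defined by it.

If both use the exact test instead and $\mu_*>0$, the regret is still $O(\log T)$. To see this, let $h(u)$ be the success probability on SU $*$ of the exact test designed for mean $u$. The function $h$ is bounded, smooth near $\mu_*$, and maximal at $\mu_*$. Hence $h(\mu_*)-h(u)\le C(u-\mu_*)^2$ for all $u$, with $C$ depending on $\mu_*$, $\sigma$ and $\theta$. So (9) holds with right side $C\sigma^2/s$, and the reduction and summation are unchanged.

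## V. COMPARISON WITH THE ORIGINAL BOUND

The main theorem of [1] now follows by comparing terms.

*Corollary 1 (Theorem 3 of [1]):* Let $\mu_*\ge0$ and $T\ge1$. For all $m\in(0,1)$, $\theta'\in(0,\theta)$ and $\beta\ge1$, with $d_i$ and $D$ as in (5), UCB-LLR satisfies

$$
\begin{aligned}
\mathrm{Reg}(T)\le{}&\frac{\beta\sigma}{\theta'\sqrt{\theta'}}\,T^{1-m/2}\big(\sqrt{\log T}+1\big)+\frac{T^m}{\theta'}+\frac{2N}{K}(1+\log T)\\
&+\sum_{i\ne*}\frac{d_i}{\theta'}(1+2\log T)+ND.
\end{aligned}\tag{10}
$$

The bound therefore also holds with the infimum over these $m$ and $\theta'$.

*Proof:* The first and last terms of (7) are at most the fifth and fourth terms of (10), respectively. For the middle term, $\kappa\le\theta+\sigma$ and $1+\log T\le2\sqrt T$ give

$$
\frac{\kappa}{8\theta}(1+\log T)\le\frac{1+\log T}{8}+\frac{\sigma\sqrt T}{4\theta}.
$$

These two summands are at most the third and first terms of (10). ∎

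*Remark 3 (The two conditions cannot be dropped):* The following examples, both with $N=2$, are not needed for the proofs above.

(a) The statement of [1, Theorem 3] prints the range $\theta'\in(0,1)$, but its proof relies on $\theta'<\theta$. The bound is false for the larger range. Let $T\to\infty$ with $\theta=T^{-2}$, $\sigma=a$, means $2\sigma$ and $\sigma$, and $\bar y_{i,0}=0$. Then $p_*\to\Phi(2)$. The algorithm uses the threshold $\sigma$ until the first busy slot, so $\mathbb E[X_t]\le\Phi(1)+1/T$ for $t\le T$. The regret is thus linear in $T$, whereas (10) with $m=\frac23$ and $\theta'=\frac12$ is $O(T^{2/3}\log^{3/2}T)$.

(b) In [1] the means are signal strengths and large measurements indicate a busy channel, which presupposes $\mu_*\ge0$. For negative means (7) remains true, but (10) can fail. Take $\theta=\frac1{40}$, $\sigma=1/T$, $\mu_*=2\sigma-2a$ and $\Delta_i=1$, so that $\eta_*=\sigma$. Uniformly in $s\ge1$,

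$$
p_*-g(\sigma_s)=(1-\theta)\Big[\Phi(1)-\Phi\big((1+\tfrac1{4s})^{-1/2}\big)\Big]+o(1/T).
$$

The bracket is positive and asymptotic to $1/(8Ks)$. The quantity $\theta\sum_{k\le T}\mathbb P(S_k=s)$ is the probability that the first $T$ entries include more than $s$ busy ones, and it tends to $1$ uniformly for $s\le\theta T/2$. Finally, $\sum_{t\le T}X_t\le\sum_{k\le T}U_k+n_i^T$, and $\mathbb E[n_i^T]=O(1)$ by Theorem 1. Hence $\mathrm{Reg}(T)\ge(\frac{39}{8K}-o(1))\log T$. With $m=1/\log T$ and $\theta'=\theta/2$, the right side of (10) is only $(\frac4K+o(1))\log T$.

## VI. CONCLUSION

The regret of UCB-LLR is at most the expected number of sub-optimal selections plus the regret of the best sensor working alone. With a noninformative prior and a unique best sensor, the first quantity is logarithmic by a second-moment count. The second is logarithmic because a threshold estimated from $s$ samples only multiplies the noise variance by $1+\frac1{4s}$. This proves the main theorem of [1] in the form of Corollary 1 and improves its rate from $O(T^{2/3+\epsilon})$ to $O(\log T)$.
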